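# THE ASYMPTOTIC RATE OF THE CONJUGATE GRADIENT METHOD FOR SLIGHTLY NON-SYMMETRIC, NORMAL MATRICES WITH DENSE SPECTRUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

The conjugate gradient (CG) method [8] for a real linear system $Au=b$ can be written as

$$
\begin{aligned}
p_0&=r_0=b-Au_0,\\
u_{k+1}&=u_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kAp_k,\qquad p_{k+1}=r_{k+1}+\beta_kp_k,\\
\alpha_k&=\frac{(p_k,r_k)}{(p_k,Ap_k)},\qquad \beta_k=-\frac{(r_{k+1},Ap_k)}{(p_k,Ap_k)}.
\end{aligned}\tag{1.1}
$$

For a symmetric, positive definite matrix with condition number $\kappa$, it terminates, and its error obeys the Chebyshev bound with factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Motivated by difference schemes for elliptic problems, Shin, Kim and Song [13] gave a smallness condition on the non-symmetric part of $A$ for (1.1) to converge. Their estimate is of steepest descent type. It leaves open how fast the method really converges, and whether the dependence on $\sqrt\kappa$ survives.

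In this paper, we determine the asymptotic rate for normal matrices, in the limit where the non-symmetric part vanishes and the real parts of the eigenvalues fill an interval. We assume that the spectrum, stretched vertically, tends to a set that has positive height over almost every point of the interval. The answer is geometric.

> Among the ellipses that contain this set, have an axis on the real line, and have real vertices $0<x_-<x_+$, take the one that minimizes
> $$\text{height}\times\rho,\qquad \rho=\frac{\sqrt{x_+}-\sqrt{x_-}}{\sqrt{x_+}+\sqrt{x_-}}.$$
> For every initial residual with a component in each eigenspace, the asymptotic convergence factor of (1.1) tends to this $\rho$.

This is Theorem 2.2. The rate thus depends on the shape of the spectrum, however small the non-symmetric part is. For a periodic convection-diffusion scheme in one dimension, the limit is exactly the Chebyshev factor. When all eigenvalues have imaginary parts $\pm\epsilon$, it is

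$$\rho_2:=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}=1-\frac4\kappa+O(\kappa^{-2}),$$

the worst-case factor of the symmetric method restarted every second step. We also show that $\rho_2$ is the exact limiting worst case over all slightly non-symmetric matrices, normal or not.

These results are for exact arithmetic and for the formula for $\beta_k$ in (1.1). They keep $\kappa$ fixed and let $k\to\infty$ first. We do not estimate the number of steps after which the asymptotic rate appears.

The model for a result of this kind is Akaike's analysis of steepest descent [1]; see [3] for restarted CG on symmetric matrices. Crowder and Wolfe [4] and Powell [12] showed that a wrong initial direction can make the symmetric CG method converge only linearly. Golub and Ye [7] proved a two-step upper bound for inexact preconditioning, and our Theorem 2.1 is its counterpart for (1.1). Knyazev and Lashuk [9] forced slow convergence by choosing a new preconditioner at every step, and convergence close to that of steepest descent was observed with a fixed non-symmetric preconditioner in [2]. Drăgănescu and Spinu [6] found exact rates of Orthomin for certain operators with spectrum on a circle. Enclosing ellipses are familiar from Manteuffel's Chebyshev iteration [10], where the ellipse is computed from eigenvalue estimates. To our knowledge, it has not been shown before that (1.1) selects an ellipse by itself.

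Two ideas in the proof come from other fields. The use of a Wronskian to measure growth near the real axis belongs to the theory of ergodic Jacobi matrices [5]. The conserved form in Lemma 2.6 is of the kind found in discrete integrable systems [11]. We prove what we need from both.

We now fix the notation. Let $(v,w)$ be the Euclidean inner product, and put

$$S=(A+A^t)/2,\qquad N=(A-A^t)/2.$$

Fix $I=[\ell,L]$ with $0<\ell<L$, and let $\kappa=L/\ell$. We always assume that the eigenvalues of $S$ lie in $[\ell/2,2L]$ and that $\|N\|\le L$. The letter $C$ denotes positive constants that depend only on $I$ and on the set $\Sigma$ introduced below. If a residual vanishes, the method stops and all later residuals are taken to be zero. For $r_k\neq0$, let

$$\Phi_k=\frac{(p_k,Nr_k)}{\|r_k\|^2},\qquad \Psi_k=\frac{(p_k,Nr_{k+1})}{\|r_k\|^2}.$$

The identities (1.2) below are taken from [13]. We use nothing else from that paper.

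**LEMMA 1.1.** *If $r_k\ne0$, then*

$$(p_k,r_{k+1})=0,\quad (p_{k+1},Ap_k)=0,\quad (p_k,r_k)=\|r_k\|^2,\quad (p_k,Ap_k)=(p_k,Ar_k),\tag{1.2}$$

$$(r_k,r_{k+1})=2\alpha_k\Phi_k\|r_k\|^2,\qquad \|r_{k+1}\|^2=(\beta_k+2\alpha_k\Phi_k)\|r_k\|^2.\tag{1.3}$$

*Moreover, $\|r_k\|\le\|p_k\|\le C\|r_k\|$, $C^{-1}\le\alpha_k\le C$, $|\beta_k|\le C$ and $|\Phi_k|\le C\|N\|$.*

*Proof.* The first two identities restate the definitions of $\alpha_k$ and $\beta_k$. Applied at step $k-1$, they give the next two, which are trivial for $k=0$. In particular $p_k\neq0$. Now (1.3) follows from

$$(r_k,Ap_k)=(p_k,Ap_k)-2(p_k,Nr_k),\qquad \beta_k\|r_k\|^2=(r_{k+1},r_{k+1}-r_k).$$

By (1.2), $\|r_k\|\le\|p_k\|$ and $\frac\ell2\|p_k\|^2\le3L\|p_k\|\|r_k\|$. The other bounds follow from these. ∎

**LEMMA 1.2.** *Let $A$ be normal and $Nr_0\neq0$. Then the method never stops, and for every $k$,*

$$\beta_k>0,\qquad 2\alpha_k\Phi_k\le\beta_k,\qquad 0\le\Phi_k\le\Psi_k\le C\|N\|\sqrt{\beta_k}.$$

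*Proof.* Let $r_k\neq0$. Since $\|Ap_k\|=\|A^tp_k\|$, we have

$$\|r_{k+1}\|^2-\|r_k-\alpha_kA^tp_k\|^2=4\alpha_k\Phi_k\|r_k\|^2 .$$

With (1.3), this gives $2\alpha_k\Phi_k\le\beta_k$ and $\|r_{k+1}\|^2\le2\beta_k\|r_k\|^2$. The upper bound for $\Psi_k$ follows. Normality also gives $(Np_k,Sp_k)=0$, so that

$$\Psi_k=\Phi_k+\alpha_k\|Np_k\|^2/\|r_k\|^2.$$

Thus $\Phi_0=0<\Psi_0$. If $\Psi_k>0$, then $r_{k+1}\neq0$, hence $\beta_k>0$, and

$$\Psi_{k+1}\ge\Phi_{k+1}=\beta_k\Psi_k\|r_k\|^2/\|r_{k+1}\|^2>0 .$$

Induction completes the proof. ∎

A *shape* is a compact set $\Sigma\subset\mathbf R^2$, symmetric about the $x$-axis, whose projection on that axis is $I$ and whose height

$$h(x)=\max\{y:(x,y)\in\Sigma\}$$

is positive for almost every $x\in I$. The function $h$ is upper semicontinuous.

For $m,s>0$, put

$$Q_{m,s}(x)=4sx-(x-m)^2=(x-x_-)(x_+-x),\qquad \sqrt{x_\pm}=\sqrt{m+s}\pm\sqrt s .$$

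The ellipses described at the beginning are the sets

$$E(\gamma,m,s)=\{(x,y):y^2\le\gamma^2Q_{m,s}(x)\},\qquad\gamma>0 .$$

For such an ellipse $\rho^2=s/(m+s)$, and the product of $\rho$ with the vertical semi-axis is $2\gamma s$.

We say that a positive measure $\mu$ has *type* $(m,s)$ if

$$\int d\mu=\frac1m,\qquad\int x\,d\mu=1,\qquad\int x^2\,d\mu=m+2s.\tag{1.4}$$

These three moments give

$$\int Q_{m',s'}\,d\mu=4s'-2s-\frac{(m-m')^2}{m}.\tag{1.5}$$

**LEMMA 1.3.** *For every shape $\Sigma$, there are an ellipse $E(\gamma_*,m_*,s_*)\supset\Sigma$ and a measure $\mu_*$ on $I$ of type $(m_*,s_*)$ such that*

$$h^2=\gamma_*^2Q_{m_*,s_*}\qquad\mu_*\text{-almost everywhere}.$$

*An enclosing ellipse that has such a measure is the unique minimizer of $\gamma s$ among the ellipses $E(\gamma,m,s)\supset\Sigma$.*

*Proof.* The positive measures on $I$ with $\int x\,d\mu=1$ form a convex, weakly compact set. Each determines $m>0$ and $s\ge0$ by (1.4). Let $V=\int h^2d\mu$. The product $sV$ is upper semicontinuous, and it is positive for a multiple of Lebesgue measure. Hence it has a positive maximum at some $\mu_*$.

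Fix $x\in I$ and move from $\mu_*$ toward the point mass at $x$ of weight $1/x$. The derivative of $sV$ is not positive, so

$$V_*\Big(\frac{(x-m_*)^2}{2x}-s_*\Big)+s_*\Big(\frac{h(x)^2}{x}-V_*\Big)\le0 .$$

This says that $h^2\le\gamma_*^2Q_{m_*,s_*}$ on $I$, where $\gamma_*^2=V_*/(2s_*)$. By (1.5), both sides have the same $\mu_*$-integral, so they agree almost everywhere.

Now take any ellipse and measure as in the statement, and let $E(\gamma,m,s)\supset\Sigma$. Then

$$2s_*\gamma_*^2=\int h^2d\mu_*\le\gamma^2\Big(4s-2s_*-\frac{(m-m_*)^2}{m_*}\Big)\le\frac{2\gamma^2s^2}{s_*}.$$

Thus $\gamma_*s_*\le\gamma s$, and equality forces $(\gamma,m,s)=(\gamma_*,m_*,s_*)$. ∎

We write

$$\rho(\Sigma)=\sqrt{\frac{s_*}{m_*+s_*}},\qquad\alpha_*=\frac1{m_*+s_*},\qquad\beta_*=\rho(\Sigma)^2 .$$

The real axis of the ellipse contains $I$, so $\rho(\Sigma)\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

## 2. Proofs of the convergence rates

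The first theorem does not require normality.

**THEOREM 2.1.** *If the eigenvalues of $S$ lie in $I$ and $\epsilon=\|N\|$ is sufficiently small, depending only on $I$, then for every $r_0$,*

$$\limsup_{k\to\infty}\|r_k\|^{1/k}\le\rho_2+C\epsilon .$$

*Proof.* We may assume that the method does not stop. Let $f_k=(r_k,S^{-1}r_k)$ and $q_k=f_{k+1}/f_k$. By Lemma 1.1,

$$1-q_k=\alpha_k\|r_k\|^2/f_k+O(\epsilon)\ge C^{-1}.\tag{2.1}$$

It suffices to prove $\sqrt{q_kq_{k+1}}\le\rho_2^2+C\epsilon$. This is clear if $q_k\le\rho_2^4$.

Otherwise $\|r_{k+1}\|\ge C^{-1}\|r_k\|$, and (1.3) gives $\beta_k=(1+O(\epsilon))\|r_{k+1}\|^2/\|r_k\|^2$. From $r_{k+1}=p_{k+1}-\beta_kp_k$ and (1.2), we get

$$(r_{k+1},Sr_{k+1})=\frac{\|r_{k+1}\|^2}{\alpha_{k+1}}+\frac{\beta_k^2\|r_k\|^2}{\alpha_k}+O(\epsilon)\|r_k\|^2 .$$

Multiply by $f_{k+1}/\|r_{k+1}\|^4$. The Kantorovich inequality and (2.1) yield

$$\frac{(\kappa+1)^2}{4\kappa}+C\epsilon\ \ge\ \frac1{1-q_{k+1}}+\frac{q_k}{1-q_k}=\frac{1-q_kq_{k+1}}{(1-q_k)(1-q_{k+1})}\ \ge\ \frac{1+\sqrt{q_kq_{k+1}}}{1-\sqrt{q_kq_{k+1}}}.$$

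Solving for $\sqrt{q_kq_{k+1}}$ proves the claim. ∎

Our main result is the next theorem.

**THEOREM 2.2.** *For every shape $\Sigma$ and every $\delta>0$, there is $\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$. Let $A$ be a real normal matrix, of any order, such that the set*

$$\{(\operatorname{Re}\lambda,\ \epsilon^{-1}\operatorname{Im}\lambda):\lambda\text{ is an eigenvalue of }A\}\tag{2.2}$$

*is within Hausdorff distance $\epsilon_0$ of $\Sigma$. Let $r_0$ have a nonzero component in every eigenspace of $A$. Then for all sufficiently large $k$, the method (1.1) satisfies*

$$\big|\,\|r_k\|^{1/k}-\rho(\Sigma)\big|<\delta ,$$

*and $|\alpha_j-\alpha_*|+|\beta_j-\beta_*|<\delta$ for all but at most $\delta k$ of the indices $j\le k$.*

No relation is required between $\epsilon$ and the spacing of the eigenvalues.

The proof rests on the fact that no eigencomponent can outgrow the whole residual. We first deduce that the coefficients are nearly constant over most long stretches of the iteration. We then show that only one pair of constants is possible.

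Consider any sequence of problems $(A,r_0,\epsilon)$ as in the theorem, with $\epsilon\to0$ and with the sets (2.2) tending to $\Sigma$. We omit its index. The symbol $o(1)$ and unmarked limits refer to this sequence. After finitely many problems are discarded, $\|N\|\le C\epsilon$ and Lemma 1.2 applies. Put

$$t_k=\frac{\sqrt{\beta_k}}{\alpha_k},\qquad d_k=\frac1{\alpha_k}+\frac{\beta_{k-1}}{\alpha_{k-1}},\qquad c_k=\log\Big(1+\frac{2\alpha_k\Phi_k}{\beta_k}\Big),\tag{2.3}$$

with $d_0=1/\alpha_0$ and $t_{-1}=0$. By Lemma 1.2,

$$c_0=0,\qquad0\le c_k\le\min(1,\,C\epsilon/t_k).\tag{2.4}$$

By (1.1) and (1.3), the vectors $w_k=(-1)^k(\beta_0\cdots\beta_{k-1})^{-1/2}r_k$ satisfy

$$Aw_k=t_kw_{k+1}+d_kw_k+t_{k-1}w_{k-1},\qquad\|w_k\|^2=\|r_0\|^2e^{c_0+\dots+c_{k-1}},\tag{2.5}$$

where $w_{-1}=0$.

For each eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$, choose a unit vector $\xi$ with $\xi^*A=\lambda\xi^*$ and $\xi^*r_0\neq0$. Let $\psi_k=\xi^*w_k$. Multiply the recurrence in (2.5) by $\bar\psi_k\xi^*$, take imaginary parts and sum. This gives

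$$W_k:=t_k\operatorname{Im}(\bar\psi_k\psi_{k+1})=\operatorname{Im}\lambda\sum_{j=0}^k|\psi_j|^2 .\tag{2.6}$$

Hence $g_k(\lambda):=\log(W_k/W_{k-1})\ge0$ for $k\ge1$.

**LEMMA 2.3.** *For each problem, all sufficiently large integers $K$ satisfy $K\epsilon^2\ge1+\big|\log\|r_1\|\big|$ and*

$$\sum_{k=1}^{K+1}g_k(\lambda)\le\sum_{k=1}^Kc_k+K\epsilon^2$$

*for every eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$.*

*Proof.* The left side is $\log(W_{K+1}/W_0)$. Since $|\psi_j|\le\|w_j\|$, it is at most

$$\sum_{k=1}^Kc_k+\log\frac{(K+2)\|r_0\|^2}{|\psi_0|^2}.$$

There are only finitely many $\lambda$. ∎

Choose any such $K$ for each problem, and write $\langle X_k\rangle=K^{-1}\sum_{k=1}^KX_k$. The next lemma shows that the steps at which the method almost terminates can be neglected.

**LEMMA 2.4.** *We have $\langle c_k\rangle=O(\epsilon)$, and*

$$\lim_{\eta\downarrow0}\ \limsup\ \big\langle(c_k/\epsilon+|\log t_k|)\,\mathbf 1_{t_k<\eta}\big\rangle=0 .$$

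*Proof.* We first show that for every $M\ge1$ there is $\eta>0$ such that

$$\big\langle\log(1+M\epsilon/t_k)\,\mathbf 1_{t_k<\eta}\big\rangle\le6\langle c_k\rangle+o(\epsilon).\tag{2.7}$$

Fix $h_0>0$ such that $h>h_0$ at infinitely many points. Choose $J$ with $h_0\sqrt J\ge3M$, and choose $J$ of these points, $x_1,\dots,x_J$. Let $\sigma>0$ be such that their mutual distances are at least $4\sigma$. Far enough along the sequence, there are eigenvalues $\lambda_i$ with $|\lambda_i-x_i|\le\sigma$ and $\operatorname{Im}\lambda_i\ge h_0\epsilon$. Put $\eta=\sigma/(2\sqrt J)$, and call an index $k\geq-1$ *weak* if $t_k<\eta$.

Let $k\in[1,K]$ be weak, and let $j\ge-1$ be the preceding weak index. Let $T'$ be the symmetric tridiagonal matrix with diagonal $d_{j+1},\dots,d_k$ and off-diagonal $t_{j+1},\dots,t_{k-1}$. Let $\Pi_i$ be its spectral projector for $(x_i-2\sigma,x_i+2\sigma)$, and let $\mathbf e$ be the last coordinate vector. These intervals are disjoint, so $\|\Pi_i\mathbf e\|^2\le2/J$ for at least half of the indices $i$.

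For such an $i$, take the sequence $\psi$ that belongs to $\lambda_i$, and put

$$\psi'=(\psi_{j+1},\dots,\psi_k),\qquad Z^2=|\psi_j|^2+\dots+|\psi_{k+1}|^2 .$$

By (2.5), $\|(T'-\lambda_i)\psi'\|\le2\eta Z$. Hence $\|\psi'-\Pi_i\psi'\|\le2\eta Z/\sigma=Z/\sqrt J$, and therefore $|\psi_k|\le3Z/\sqrt J$. By (2.6), $W_k\le3t_kZ^2/\sqrt J$, so

$$Z^2\operatorname{Im}\lambda_i\ge M\epsilon W_k/t_k .$$

If $j\ge1$, the left side equals $W_{k+1}-W_{j-1}$, and $W_k\ge W_{j-1}$. Thus

$$g_j(\lambda_i)+\dots+g_{k+1}(\lambda_i)\ge\log(1+M\epsilon/t_k).$$

The case $j\le0$ occurs for at most one $k$. There $W_{k+1}/W_0\ge\max(1,M\epsilon/t_k)$, so the same bound holds with the sum starting at $g_1$ and with a loss of $\log2$.

Each integer belongs to at most three of the intervals $[j,k+1]$. Sum over the weak $k$, average over $i$, and use Lemma 2.3. This proves (2.7).

By (2.4) and the concavity of the logarithm,

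$$c_k\le\frac{\log(1+M\epsilon/t_k)}{\log(1+M/C)} .$$

First take $M$ with $\log(1+M/C)\ge12$. Then (2.7), together with (2.4) for the indices that are not weak, gives

$$\langle c_k\rangle\le\tfrac12\langle c_k\rangle+C\epsilon/\eta+o(\epsilon).$$

So $\langle c_k\rangle=O(\epsilon)$. Taking $M$ arbitrarily large now proves the assertion about $c_k/\epsilon$.

Finally, if $t<\eta<1$ and $\epsilon\le\sqrt\eta$, concavity gives

$$\log(1+\epsilon/t)\ge\frac{\epsilon}{\sqrt\eta}\log(1+\sqrt\eta/t)\ge\frac{\epsilon}{2\sqrt\eta}|\log t| .$$

Inequality (2.7) with $M=1$ remains true when $\eta$ is decreased. Hence $\limsup\langle|\log t_k|\mathbf 1_{t_k<\eta}\rangle=O(\sqrt\eta)$. ∎

We now pass to a limit of the coefficient sequences. Put $\varphi_k=\Phi_k/\epsilon$. The triples $\omega_k=(\alpha_k,\beta_k,\varphi_k)$ lie in a fixed compact box $B=[C^{-1},C]\times[0,C]^2$. Set $\omega_k=\omega_0$ for $k<0$, and give mass $1/K$ to each of the shifted sequences

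$$(\omega_{k+j})_{j\in\mathbf Z},\qquad1\le k\le K .$$

Along a subsequence of problems, these measures converge weakly to a shift-invariant probability measure $\mathbf P$ on $B^{\mathbf Z}$. We keep this subsequence and write $\mathbf E$ for the expectation. Every point of the support of $\mathbf P$ is a coordinatewise limit of shifted sequences with $k\to\infty$, taken along a further subsequence. We call these its *approximating runs*, and renumber their steps so that step $k$ becomes step $0$.

Define $t_k$ and $d_k$ on $B^{\mathbf Z}$ by (2.3), for all $k\in\mathbf Z$. Where $t_k\ge\eta$, we have $c_k/\epsilon=2\alpha_k\varphi_k/\beta_k+o(1)$ uniformly. Lemma 2.4 controls the remaining indices. It follows that almost surely all $t_k$ are positive, that $\log t_0$ is integrable, and that

$$\langle\log\beta_k\rangle\to\mathbf E\log\beta_0,\qquad\frac{\langle c_k\rangle}{\epsilon}\to\mathbf E\,\frac{2\alpha_0\varphi_0}{\beta_0}<\infty.\tag{2.8}$$

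Let $T$ be the two-sided Jacobi matrix

$$(T\phi)_k=t_k\phi_{k+1}+d_k\phi_k+t_{k-1}\phi_{k-1}.$$

It is bounded and self-adjoint on $l^2(\mathbf Z)$. For real $x$, let $k\mapsto P_{jk}(x)$ be the sequence that solves $T\phi=x\phi$ with $\phi_j=0$ and $\phi_{j+1}=1/t_j$. If $\phi,\chi$ are solutions whose constant Wronskian $t_k(\phi_k\chi_{k+1}-\phi_{k+1}\chi_k)$ equals $1$, then $P_{jk}=\phi_j\chi_k-\phi_k\chi_j$. In particular $P_{kj}=-P_{jk}$. Put

$$\Gamma_n(x)=2\Big(\sum_{1\le j<k\le n}P_{jk}(x)^2\Big)^{1/2}.$$

**LEMMA 2.5.** *If $x\in I$, $h(x)>0$ and $n\ge2$, then*

$$h(x)\,\mathbf E\,\frac{\Gamma_n(x)}n\le\mathbf E\,\frac{2\alpha_0\varphi_0}{\beta_0}.$$

*Proof.* Choose eigenvalues with $\lambda\to x$ and $\epsilon^{-1}\operatorname{Im}\lambda\to h(x)$. Fix $\eta>0$. Consider a shifted run in which $t_1,\dots,t_{n-1}>\eta$, and let $Z^2=|\psi_1|^2+\dots+|\psi_n|^2$.

For fixed $j\in[1,n-1]$, the numbers $z_k=\operatorname{Im}(\bar\psi_j\psi_k)$ satisfy

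$$z_j=0,\qquad t_jz_{j+1}=W_j=W_0+o(Z^2),\qquad ((T-x)z)_k=o(Z^2)\quad(j<k<n).$$

Hence $z_k=W_0P_{jk}(x)+o(Z^2)$ for $j<k\le n$, uniformly over these shifts. Lagrange's identity, applied to the real and imaginary parts of $\psi$, gives

$$\sum_{1\le j<k\le n}\big(\operatorname{Im}(\bar\psi_j\psi_k)\big)^2\le Z^4/4 .$$

Thus $W_0\Gamma_n(x)\le(1+o(1))Z^2$. Since $\Gamma_n(x)$ is bounded on the shifts considered,

$$g_1+\dots+g_n=\log\Big(1+\frac{Z^2\operatorname{Im}\lambda}{W_0}\Big)\ge(1-o(1))\,\epsilon\,h(x)\Gamma_n(x).$$

On all other shifts the left side is nonnegative. Sum over the shifts $1,\dots,K-n$, divide by $Kn\epsilon$, and apply Lemma 2.3 and (2.8). The function $\Gamma_n(x)\mathbf 1_{t_1,\dots,t_{n-1}>\eta}$ is bounded and lower semicontinuous, so the claimed inequality holds with this function in place of $\Gamma_n(x)$. Now let $\eta\downarrow0$. ∎

Lemma 2.5 controls the solutions for almost every $x\in I$. Outside $I$, we use a conservation law. Let $[x_-,x_+]$ now denote the smallest interval that contains $I$ and the spectrum of $T$.

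**LEMMA 2.6.** *Almost surely, $\sup_n|P_{1n}(x)|<\infty$ for every $x\in(x_-,x_+)\setminus I$.*

*Proof.* Take a point of the support with all $t_k>0$. In its approximating runs, let $v_k=w_k/\|w_k\|$. By (1.3), (2.4) and (2.5), for each fixed $k$,

$$(v_k,v_{k+1})=o(1),\qquad Sv_k=t_kv_{k+1}+d_kv_k+t_{k-1}v_{k-1}+o(1),$$

where $t_k,d_k$ are the limiting coefficients. The matrices $R=(S-x)^{-1}$ are eventually uniformly bounded and uniformly definite. They are positive for $x<\ell$ and negative for $x>L$. Pass to a subsequence along which every $(v_j,Rv_k)$ converges.

The real solutions of $T\phi=x\phi$ form a two-dimensional space. For such a solution, put

$$y_k=t_k(\phi_kv_{k+1}-\phi_{k+1}v_k).$$

Then $y_k-y_{k-1}=\phi_k(S-x)v_k+o(1)$, and hence

$$
\begin{aligned}
(y_k,Ry_k)-(y_{k-1},Ry_{k-1})&=\phi_k\,(y_k+y_{k-1},v_k)+o(1)\\
&=t_{k-1}\phi_{k-1}\phi_k-t_k\phi_k\phi_{k+1}+o(1).
\end{aligned}
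$$

So the quadratic form

$$F(\phi)=\lim\,(y_k,Ry_k)+t_k\phi_k\phi_{k+1}$$

does not depend on $k$.

Let $x<\ell$, and suppose that $F(\phi)\le0$ for some $\phi\neq0$. Since $\|y_k\|^2\to t_k^2(\phi_k^2+\phi_{k+1}^2)>0$, we get $\phi_k\phi_{k+1}<0$ for every $k$. Put $\theta_k=\phi_{k+1}/\phi_k$. Every finitely supported real sequence $f$ satisfies

$$(f,(x-T)f)=\sum_k\frac{t_k}{\theta_k}(\theta_kf_k-f_{k+1})^2 .$$

Thus $T\ge x$, which contradicts $x_-<x<\ell$. Therefore $F$ is positive definite. For $x>L$, the same argument with reversed signs shows that $F$ is negative definite.

For the solution $\phi=P_{n\,\cdot}(x)$, we have $y_n=-v_n$ and $\phi_n=0$. So $|F(\phi)|$ is bounded independently of $n$. These solutions therefore form a bounded set in the solution space, and $P_{1n}=-P_{n1}$ is bounded. ∎

**LEMMA 2.7.** *Almost surely, $\alpha_k=\alpha$ and $\beta_k=\beta$ do not depend on $k$, and $x_\pm=(1\pm\sqrt\beta)^2/\alpha$.*

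*Proof.* If $h(x)>0$, Lemma 2.5 gives $\mathbf E|P_{1n}(x)|=O(n)$, so $\sum_nn^{-3}|P_{1n}(x)|<\infty$ almost surely. By Fubini's theorem and Lemma 2.6, almost surely

$$\limsup_{n\to\infty}\frac1n\log|P_{1n}(x)|\le0\qquad\text{for almost every }x\in[x_-,x_+].\tag{2.9}$$

Let a bar denote the limit of averages over $1\le k\le n$. By Birkhoff's ergodic theorem, the averages below exist almost surely, and they are conditional expectations on the shift-invariant events.

The polynomial $t_1\cdots t_{n-1}P_{1n}$ is monic of degree $n-2$. It is the characteristic polynomial of a section of $T$, so its zeros lie in $[x_-,x_+]$. For every $z$ in that interval, the mean of $\log|x-z|$ under the arcsine distribution of the interval is $\log((x_+-x_-)/4)$. The functions in (2.9) are bounded above, uniformly in $n$ and $x$. Integrating them and using Fatou's lemma, we obtain

$$\log\frac{x_+-x_-}4\le\overline{\log t}.$$

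Next, test $x_-\le T\le x_+$ on the vectors with entries $(\pm1)^k$, $1\le k\le n$. This gives

$$x_-\le\bar d-2\bar t,\qquad\bar d+2\bar t\le x_+ .$$

Together these inequalities give $\log\bar t\le\overline{\log t}$. The equality case of Jensen's inequality shows that almost surely $t_k=t$ is constant, and then $x_\pm=\bar d\pm2t$.

Put $V_k=d_k-\bar d$. Take $f_k=(-1)^k(1+\eta V_k)$ for $1\le k\le n$, and $f_k=0$ otherwise. Then

$$0\le(f,(T-x_-)f)=\sum_kV_kf_k^2+t\sum_k(f_k+f_{k+1})^2 .$$

Dividing by $n$ and letting $n\to\infty$, we get $2\eta\overline{V^2}+O(\eta^2)\ge0$ for both signs of $\eta$. So $\overline{V^2}=0$, and almost surely $d_k=d$ is constant.

By (2.3), $1/\alpha_k=d-t^2\alpha_{k-1}$. Hence the bounded sequence $\alpha_k$ is monotone, and the average of $|\alpha_{k+1}-\alpha_k|$ is zero. Thus $\mathbf E|\alpha_1-\alpha_0|=0$, and $\alpha_k$ is almost surely constant. So is $\beta_k=t^2\alpha_k^2$, and $d\pm2t=(1\pm\sqrt\beta)^2/\alpha$. ∎

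The constants $\alpha$ and $\beta$ may still be random. Put

$$m=\frac{1-\beta}{\alpha},\qquad s=\frac\beta\alpha .$$

**LEMMA 2.8.** *Almost surely, $\beta<1$ and*

$$2\varphi_0^2\le s\gamma_*^2D_*,\qquad\text{where}\quad D_*=4s_*-2s-\frac{(m-m_*)^2}{m}.$$

*Proof.* Work with the approximating runs, scaled so that $\|r_0\|=1$ after renumbering. The ratios $\tau_k=\|p_k\|^2/\|r_k\|^2$ lie in $[1,C]$ and satisfy $\tau_{k+1}=1+\beta_ke^{-c_k}\tau_k$.Any coordinatewise limit of them is a bounded, positive, two-sided solution of $\tau_{k+1}=1+\beta\tau_k$. Hence $\beta<1$ and $\tau_0\to1/(1-\beta)$. By (1.3), $(r_0,r_1)\to0$ and $\|r_1\|^2\to\beta$. Since $\alpha_0Ap_0=r_0-r_1$, we obtain

$$\alpha\|p_0\|^2\to\frac1m,\qquad\alpha(p_0,Sp_0)\to1,\qquad\alpha\|Sp_0\|^2\to m+2s .$$

These are the moments (1.4). The matrix $A$ is normal, and the sets (2.2) tend to a subset of $E(\gamma_*,m_*,s_*)$. So, by the calculation (1.5),

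$$\epsilon^{-2}\|Np_0\|^2\le\gamma_*^2\,(p_0,Q_{m_*,s_*}(S)p_0)+o(1)=\gamma_*^2D_*/\alpha+o(1).$$

Let $y=r_0+r_1-p_0/\tau_0$. Then $\|y\|^2\to2\beta$. By Lemma 1.2,

$$|(Np_0,y)|=\Phi_0+\Psi_0\ge2\Phi_0 .$$

The Schwarz inequality now gives $4\varphi_0^2\le2\beta\gamma_*^2D_*/\alpha$. ∎

It remains to identify the constants.

*Proof of Theorem 2.2.* Suppose that the theorem fails for some $\Sigma$ and $\delta$. Then there is a sequence of problems as above, in each of which the conclusion fails for arbitrarily large $k$. Choose $K$ as in Lemma 2.3 so that it fails for $k=K+1$, and construct $\mathbf P$.

Write $Q=Q_{m,s}$. By Lemmas 2.7 and 2.8, almost surely $m,s>0$ and $Q(x)=(x-x_-)(x_+-x)$. In particular $Q\ge0$ on $I$. If $x=d+2t\cos\vartheta$ with $0<\vartheta<\pi$, then

$$P_{jk}(x)=\frac{\sin(k-j)\vartheta}{t\sin\vartheta},\qquad\lim_{n\to\infty}\frac{\Gamma_n(x)}n=\frac1{t\sin\vartheta}=\frac2{\sqrt{Q(x)}}.$$

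At $x=x_\pm$ the limit is $+\infty$. Lemma 2.5 and Fatou's lemma give

$$\mathbf E\,\frac{h(x)}{\sqrt{Q(x)}}\le\mathbf E\,\frac{\varphi_0}s<\infty\qquad\text{whenever }h(x)>0 .$$

Integrate this against the probability measure $d\nu=h^2d\mu_*/(2s_*\gamma_*^2)$, with $\mu_*$ from Lemma 1.3. We get

$$\mathbf E\int\frac h{\sqrt Q}\,d\nu\le\mathbf E\,\frac{\varphi_0}s<\infty.\tag{2.10}$$

We show that the reverse inequality holds pointwise. By (1.5),

$$D:=\int Q\,d\mu_*=4s-2s_*-\frac{(m-m_*)^2}{m_*}.$$

Both $D$ and $D_*$ are nonnegative. Therefore

$$DD_*\le(4s-2s_*)(4s_*-2s)=4ss_*-8(s-s_*)^2\le4ss_* ,$$

and $DD_*<4ss_*$ unless $(m,s)=(m_*,s_*)$. By Jensen's inequality and Lemma 2.8,

$$\int\frac h{\sqrt Q}\,d\nu\ \ge\ \Big(\int\frac Q{h^2}\,d\nu\Big)^{-1/2}\ \ge\ \gamma_*\sqrt{\frac{2s_*}D}\ \ge\ \gamma_*\sqrt{\frac{D_*}{2s}}\ \ge\ \frac{\varphi_0}s ,$$

where $1/0=+\infty$. The third inequality is strict unless $(m,s)=(m_*,s_*)$. Comparing with (2.10), we conclude that almost surely $(m,s)=(m_*,s_*)$, that is, $(\alpha,\beta)=(\alpha_*,\beta_*)$.

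By weak convergence, $\langle|\alpha_k-\alpha_*|+|\beta_k-\beta_*|\rangle\to0$. By (1.3), Lemma 2.3 and (2.8),

$$\frac1K\log\|r_{K+1}\|^2=\frac1K\log\|r_1\|^2+\langle\log\beta_k\rangle+\langle c_k\rangle\ \to\ \log\rho(\Sigma)^2 .$$

Both conclusions of the theorem therefore hold for $k=K+1$ far enough along the subsequence. This contradicts the choice of $K$. ∎

To compute $\rho(\Sigma)$, it is enough to exhibit a measure as in Lemma 1.3. Let $x_0=(\ell+L)/2$ and $0<X\le(L-\ell)/2$. The measure with mass $1/(2x)$ at each of the points $x=x_0\pm X$ has type $m=x_0-X^2/x_0$, $s=X^2/(2x_0)$. For this type,

$$Q_{m,s}(x)=2X^2-\frac{X^4}{x_0^2}-(x-x_0)^2,\qquad\rho^2=\frac{X^2}{2x_0^2-X^2}.\tag{2.11}$$

**COROLLARY 2.9.** *Let $\mathcal R(\epsilon)$ be the supremum of $\limsup_k\|r_k\|^{1/k}$ for (1.1), over all $r_0$ and all real matrices of any order such that the eigenvalues of $S$ lie in $I$ and $\|N\|\le\epsilon$. Then*

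$$\lim_{\epsilon\downarrow0}\mathcal R(\epsilon)=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}} .$$

*Proof.* The upper bound is Theorem 2.1. For the lower bound, let $\Sigma=I\times\{-1,1\}$ and take $X=(L-\ell)/2$ in (2.11). With $\gamma^{-2}=X^2-X^4/x_0^2$, the ellipse contains $\Sigma$ and touches it at $x_0\pm X$. By Lemma 1.3, $\rho(\Sigma)=\rho_2$. Apply Theorem 2.2 to the block diagonal matrices with blocks

$$\begin{pmatrix}x_j&\epsilon\\-\epsilon&x_j\end{pmatrix},$$

where $x_1,x_2,\dots$ form a sufficiently fine finite grid in $I$. ∎

Finally, we return to difference schemes. On a periodic grid with $n$ points in each direction, let

$$A=\ell-\Delta+\epsilon\,\partial_1 .$$

Here $\Delta$ is the standard difference Laplacian with unit spacing, and $\partial_1$ is the centered first difference in the first direction. This matrix is normal.

**COROLLARY 2.10.** *Fix $\ell>0$, and let $n\to\infty$ and $\epsilon\downarrow0$ in any manner. Let each $r_0$ have a nonzero component in every eigenspace. In one and two dimensions, $\liminf_k\|r_k\|^{1/k}$ and $\limsup_k\|r_k\|^{1/k}$ tend to a common value $\rho$.*

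*(a) In one dimension, with $\kappa=1+4/\ell$, we have $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*(b) In two dimensions, with $\kappa=1+8/\ell$, we have $\rho=1-4/\sqrt{5\kappa}+O(\kappa^{-1})$ as $\kappa\to\infty$.*

*Proof.* (a) The eigenvalues are $\ell+2-2\cos\vartheta+i\epsilon\sin\vartheta$ with $\vartheta\in(2\pi/n)\mathbf Z$. So $\Sigma$ is the boundary of an ellipse with real axis $I=[\ell,\ell+4]$. The arcsine distribution of $I$, divided by $x$, has the moments $1/\sqrt{\ell L}$, $1$ and $(\ell+L)/2$. This is the type of that ellipse. By Lemma 1.3 the ellipse is the minimizer, and Theorem 2.2 applies.

(b) The eigenvalues have an additional term $2-2\cos\vartheta'$, so $I=[\ell,\ell+8]$ and $x_0=\ell+4$. With $z=|x-x_0|$, we have $h^2=1$ for $z\le2$ and $h^2=z-z^2/4$ for $2\le z\le4$. By the intermediate value theorem, there is $X\in(3,4)$ with

$$\frac2{X-2}=2-\frac{X^2}{x_0^2}.$$

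Take this $X$ in (2.11), and let $\gamma^2=(X-2)/(4X)$. Then

$$\gamma^2Q_{m,s}(x)-\Big(z-\frac{z^2}4\Big)=\frac{(z-X)^2}{2X}.$$

Since $Q_{m,s}$ decreases with $z$, the ellipse contains $\Sigma$, and it touches $\Sigma$ at $x_0\pm X$. By Lemma 1.3 and Theorem 2.2, $\rho$ is given by (2.11). The equation for $X$ can be written as

$$\frac{(4-X)^2(X+6)}{16(X-2)}=X^2\Big(\frac1{16}-\frac1{x_0^2}\Big).$$

Hence $4-X=\sqrt{8\ell/5}+O(\ell)$ as $\ell\to0$, and $\rho=1-\sqrt{2\ell/5}+O(\ell)$. This is the stated expansion. ∎
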